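\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Asymptotically exact constants in real, fractional and complex
error function neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Jackson type inequalities for error function networks
with one hidden layer can be improved, in the uniform norm on an interval of
length $\ell$. Take $N$ neurons with parameters of unrestricted size. On the
functions whose ordinary or Caputo derivative of order $\alpha>0$ is bounded by
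one, the worst error is $(1+o(1))K_\alpha(\ell/(2\pi N))^\alpha$, where
$K_\alpha$ is the Favard--Dzyadyk constant. We also find the exact asymptotics
for classes given by a concave modulus of continuity. Complex valued functions
need asymptotically no more neurons than real ones, although the weights and
thresholds stay real. The reason is that a bounded bandlimited function, real
or complex, can be approximated to any fixed accuracy with asymptotically half
the Nyquist number of neurons, and that this number is optimal. In contrast,
$O(n)$ neurons with weights at least $n$, as in Anastassiou's operators, never
give error $o(1/n)$ for a nonconstant $C^1$ function.
\end{abstract}

\section{Introduction}

Anastassiou \cite{An} used the density
$\chi(x)=\frac14(\erf(x+1)-\erf(x-1))$ to define the operators
\begin{equation}\label{Bn}
B_n(f,x)=\sum_{k\in\Z}f\left(\frac kn\right)\chi(nx-k).
\end{equation}
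His operators $C_n$ and $D_n$ replace $f(k/n)$ by averages of $f$ over
$[k/n,(k+1)/n]$. His operator $A_n$ on $[a,b]$ keeps the terms with
$na\le k\le nb$ and divides by the corresponding sum of the $\chi(nx-k)$. He
bounded the error of $A_n$ by $4.019\,\omega_1(f,n^{-\beta})$, $0<\beta<1$,
plus a rapidly decreasing term, where $\omega_1$ is the modulus of continuity.
He gave analogous bounds through higher derivatives and Caputo derivatives, and
for complex valued functions. There are no lower bounds in \cite{An}.

When all the parameters of the network are free, the order $N^{-r}$ for $C^r$
functions and $N$ neurons goes back to Mhaskar \cite{Mh}. Goebbels \cite{Go}
gave estimates by moduli of smoothness, and proved that their order is sharp
for several other activation functions. Fu and Wang \cite{FW} obtained optimal
Sobolev orders for multivariate error function networks with a prescribed
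hidden layer. These results leave the constants open. The explicit estimate of
Chen \cite{Ch} comes from step functions and is of first order. Darrow
\cite{Da} recently found the sharp root-exponential rate for sums of Gaussians
with free centres and widths, for individual piecewise analytic targets.
Saturation is known for particular network operators, see \cite{CV}, and for
Gaussians on a lattice, see \cite{MS}.

In this article we find asymptotically exact constants for error function
networks on the classical smoothness classes. To our knowledge these are new.
Put $\ell=b-a$, and let $E_N(f)$ be the error of best uniform approximation on
$[a,b]$ with $N$ neurons. For each fixed $\alpha>0$ we prove that
\begin{equation}\label{main}
\sup_{|D_{*a}^\alpha f|\le1}E_N(f)
=K_\alpha\left(\frac{\ell}{2\pi N}\right)^{\alpha}
\left(1+O\left(\sqrt{\frac{\log N}{N}}\right)\right),
\end{equation}
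\emph{whether the supremum is over real or over complex valued functions}
(Theorems \ref{frac} and \ref{cfrac}). For Lipschitz functions the main term
is $\ell/(4N)$. For integer $\alpha$ it is $2^\alpha$ times smaller than what
the best linear space of dimension $N$ achieves, see \cite{Pi}. Theorems
\ref{real} and \ref{cmod} do the same for concave moduli of continuity. We also
show that the weights used in \cite{An} are an obstacle in themselves. With
$O(n)$ neurons of weight at least $n$, no choice of thresholds and coefficients
approximates a nonconstant $C^1$ function to order $o(1/n)$
(Corollary \ref{oper}).

Our lower bounds rest on the heat flow argument by which Kalai, Moitra and
Valiant \cite{KMV} counted the zeros of a sum of Gaussians. It shows that a
real neuron, which has three parameters, is worth at most two dimensions. The
main work is the matching construction, Theorem \ref{band}, in which all four
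real parameters of a neuron with a complex coefficient are used. It rests on a
substitute, for complex moments, of Carath\'eodory's theorem that $M$ atoms
reproduce $2M-1$ trigonometric moments of a positive measure
\cite[Chapter 4]{GS}. We add a large auxiliary function and cancel it
afterwards. With a linear function this device appears in Sontag's work on
interpolation by sigmoidal networks \cite{So}. Here the auxiliary function
rotates slowly in the complex plane, which turns the weights into independent
parameters.

Throughout, a network with $N$ neurons is a function
\begin{equation}\label{net}
g(x)=c_0+\sum_{j=1}^Nc_j\erf(a_jx+b_j),
\end{equation}
with real weights $a_j$, real thresholds $b_j$ and complex coefficients $c_j$.
No upper bound is imposed on these numbers, and they may depend nonlinearly on
the function being approximated.

\section{Basics}

We write $\|\cdot\|$ for the supremum norm on $[a,b]$ and $\|\cdot\|_\R$ for
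that on $\R$. We put $\varepsilon_N=\sqrt{(\log N)/N}$.

\begin{definition}
For $f\in C([a,b],\mathbb C)$ and $N\ge1$, $E_N(f)$ is the infimum of
$\|f-g\|$ over the networks \eqref{net}. For $w>0$, $E_{N,w}(f)$ is the infimum
over those with $|a_j|\ge w$ for all $j$.
\end{definition}

The real part of a network is a network with the same hidden layer, so real
coefficients suffice for real $f$. The quantity $E_N$ is invariant under affine
changes of the variable, and
\begin{equation}\label{sub}
E_N(cf)=|c|E_N(f),\qquad E_{N+N'}(f+u)\le E_N(f)+E_{N'}(u).
\end{equation}
The heat kernel $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$ satisfies
$G_s*G_t=G_{s+t}$ and
\begin{equation}\label{heat}
\frac{d}{dx}\erf(w(x-y))=2G_t(x-y),\qquad w>0,\quad t=\frac1{4w^2}.
\end{equation}
Poisson's summation formula gives
\begin{equation}\label{poisson}
2\pi\sum_{l\in\Z}G_t(x-2\pi l)=\sum_{k\in\Z}e^{-tk^2}e^{ikx}.
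\end{equation}

For $u:\R\to\R$ let $S(u)$ be the number of sign changes, that is, the
supremum of the $p$ for which there are $x_0<\dots<x_p$ with
$u(x_{j-1})u(x_j)<0$ for all $j$. A bound $S(u)\le p$ is preserved under
pointwise limits. For bounded piecewise continuous $u$ we have the variation
diminishing property $S(G_t*u)\le S(u)$, see \cite[Chapter 5]{Ka}.

The case $\mu=0$ of the next lemma, and the method of proof, come from
\cite{KMV}.

\begin{lemma}\label{signs}
Let $N\ge1$, $c_j,y_j\in\R$ and $0<t_j\le t_0$ for $1\le j\le N$. Let $\mu$ be
a nonnegative measure on $\R$ with $\sup_x\mu([x,x+1])<\infty$. Then
\[
u=G_{t_0}*\mu+\sum_{j=1}^Nc_jG_{t_j}(\cdot-y_j)
\]
satisfies $S(u)\le2N$. If $\mu=0$, then $S(u)\le2N-2$.
\end{lemma}

\begin{proof}
Let $v$ be bounded and continuous. Replace its values on $[y-\eta,y+\eta]$ by
the constant $c/(2\eta)$. This adds at most two sign changes. Convolving with
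$G_t$ and letting $\eta\to0$, we get
\begin{equation}\label{step}
S\bigl(G_t*v+cG_t(\cdot-y)\bigr)\le S(v)+2.
\end{equation}
By reordering and passing to a limit we may assume that
$t_0>t_1>\dots>t_N>t_{N+1}:=0$. Put $u_0=G_{t_0-t_1}*\mu\ge0$ and
\[
u_j=G_{t_j-t_{j+1}}*u_{j-1}+c_jG_{t_j-t_{j+1}}(\cdot-y_j),\qquad1\le j\le N.
\]
Then $u_N=u$ and $S(u_0)=0$. If $\mu=0$, also $S(u_1)=0$. Now apply
\eqref{step} repeatedly.
\end{proof}

\begin{theorem}\label{alt}
Let $f\in C([a,b],\mathbb C)$, $|\zeta|=1$ and $\lambda>0$. Suppose that there
are points $x_0<\dots<x_{2N}$ in $[a,b]$ with
$(-1)^j\re(\zeta f(x_j))\ge\lambda$ for all $j$. Then $E_N(f)\ge\lambda$.
\end{theorem}

\begin{proof}
If $\|f-g\|<\lambda$, the real network $\re(\zeta g)$ alternates in sign at the
$x_j$. By the mean value theorem its derivative has at least $2N-1$ sign
changes. This contradicts \eqref{heat} and Lemma \ref{signs}.
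\end{proof}

\begin{remark}\label{common}
Suppose that all the $|a_j|$ are equal, as in \eqref{Bn}. The derivative of a
real network is then a positive function times a sum of $N$ real exponentials,
so it has at most $N-1$ sign changes. For such networks $N+2$ points suffice in
Theorem \ref{alt}.
\end{remark}

Let $\mathcal B_\Omega$ be the set of entire functions $F$ of exponential type
at most $\Omega$ with $\|F\|_\R\le1$. They need not be real on $\R$. We put
\begin{equation}\label{nu}
\nu=\frac{\Omega\ell}{2\pi},
\end{equation}
so that $2\nu$ is the Nyquist number of samples for $[a,b]$. The following
facts are standard, compare \cite{Mh}.

\begin{lemma}\label{poly}
Let $q\in\mathbb N$. Then

i) $E_q(p)=0$ for every complex polynomial $p$ of degree at most $q$,

ii) $E_q(F)\le e^{-q}$ if $F\in\mathcal B_\Omega$ and $q\ge24\nu$.
\end{lemma}

\begin{proof}
Choose $y\in\R$ with $\erf^{(k)}(y)\ne0$ for all $k\ge0$. As $h\to0$,
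\[
h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\erf(jhx+y)\to x^k\erf^{(k)}(y)
\]
uniformly on $[a,b]$. For $k\le q$ these sums use a constant and the same $q$
neurons. This proves i).

By Bernstein's inequality \cite{Ac}, $\|F^{(q+1)}\|_\R\le\Omega^{q+1}$. Hence
the Taylor polynomial of degree $q$ at the midpoint has error at most
\[
\frac{(\pi\nu)^{q+1}}{(q+1)!}\le\left(\frac{e\pi\nu}{q+1}\right)^{q+1}.
\]
Since $e^2\pi<24$, ii) follows from i).
\end{proof}

The key to our upper bounds is the solution of a moment problem. It matches
$2M-1$ complex moments by $M$ complex masses with real positions and real heat
times. Below, $\delta_{k,1}$ is the Kronecker symbol.

\begin{lemma}\label{moment}
Let $M\ge3$, $\mathcal K=\{2-M,\dots,M\}$ and $\eta=1/(576M^4)$. Let
$\gamma_k$, $k\in\mathcal K$, be complex numbers with $|\gamma_k|\le\eta$. Then
there are $c_j\in\mathbb C$ and $y_j,\sigma_j\in\R$, $0\le j<M$, such that
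\begin{equation}\label{mom}
\sum_{j=0}^{M-1}c_je^{-iky_j-k^2\sigma_j}=\delta_{k,1}+\gamma_k,
\qquad k\in\mathcal K,
\end{equation}
and
\begin{equation}\label{sizes}
|c_j|\le\frac2M,\qquad\left|y_j-\frac{2\pi j}M\right|\le\frac1{M^3},\qquad
|\sigma_j|\le\frac1{M^4}.
\end{equation}
\end{lemma}

\begin{proof}
Put $x_j=2\pi j/M$. We look for a solution of the form
\[
c_j=\frac1Me^{ix_j+u_j},\qquad y_j=x_j+\frac{v_j}M,\qquad
\sigma_j=\frac{s_j}{M^2},
\]
where $X=(u,v,s)\in\mathbb C^M\times\R^M\times\R^M$. We write $|\cdot|_\infty$
for the largest modulus of a coordinate, and we set
\[
\zeta_{jk}=u_j-i\frac kMv_j-\frac{k^2}{M^2}s_j,\qquad
\hat u(p)=\frac1M\sum_{j=0}^{M-1}u_je^{-ipx_j}.
\]
The sequences $\hat v$ and $\hat s$ are defined likewise, and all three have
period $M$. For $k\in\mathcal K$ we have $|\zeta_{jk}|\le3|X|_\infty$ and
$|k-1|<M$. So the left side of \eqref{mom} equals
$\delta_{k,1}+L_k(X)+Q_k(X)$, where
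\begin{align*}
L_k(X)&=\hat u(k-1)-i\frac kM\hat v(k-1)-\frac{k^2}{M^2}\hat s(k-1),\\
Q_k(X)&=\frac1M\sum_{j=0}^{M-1}e^{-i(k-1)x_j}
\left(e^{\zeta_{jk}}-1-\zeta_{jk}\right).
\end{align*}
Since $|e^\zeta-1-\zeta|\le|\zeta|^2$ for $|\zeta|\le1$,
\begin{equation}\label{quad}
|Q(X)|_\infty\le9|X|_\infty^2\qquad\text{if }|X|_\infty\le\tfrac13.
\end{equation}

We construct a right inverse of the real linear map $L$. Given
$z\in\mathbb C^{\mathcal K}$, put $d_p=z_{p+1}-z_{p+1-M}$ for $1\le p<M$.
Define $\hat s(0)=\hat v(0)=0$ and, for $1\le p<M$,
\begin{equation}\label{inverse}
\hat s(p)=-\frac M4\left(d_p+\overline{d_{M-p}}\right),\qquad
\hat v(p)=i\left(\frac{d_p-\overline{d_{M-p}}}2+\frac{2p-M}M\hat s(p)\right).
\end{equation}
Then $\hat s(M-p)=\overline{\hat s(p)}$ and
$\hat v(M-p)=\overline{\hat v(p)}$, so the vectors $s$ and $v$ are real. Next
define
\[
\hat u(p)=z_{p+1}+i\frac{p+1}M\hat v(p)+\frac{(p+1)^2}{M^2}\hat s(p),
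\qquad0\le p<M,
\]
and call the resulting vector $X=Rz$. By construction $L_k(X)=z_k$ for
$1\le k\le M$. For $1\le p<M$, periodicity and \eqref{inverse} give
\begin{align}
L_{p+1}(X)-L_{p+1-M}(X)&=-i\hat v(p)-\frac{2p+2-M}M\hat s(p)\notag\\
&=\frac{d_p-\overline{d_{M-p}}}2-\frac2M\hat s(p)=d_p.\label{diff}
\end{align}
Hence $L_k(X)=z_k$ also for $2-M\le k\le0$, and $L(Rz)=z$.

The numbers $\hat s(p)$, $\hat v(p)$, $\hat u(p)$ are bounded in modulus by
$M|z|_\infty$, $2M|z|_\infty$, $4M|z|_\infty$, respectively. Discrete Fourier
inversion gives $|Rz|_\infty\le4M^2|z|_\infty$. If $|z|_\infty\le2\eta$, it
follows with \eqref{quad} that
\begin{equation}\label{ball}
|Rz|_\infty\le8M^2\eta=\frac1{72M^2},\qquad
|Q(Rz)|_\infty\le576M^4\eta^2=\eta.
\end{equation}
Thus the continuous map $z\mapsto\gamma-Q(Rz)$ sends the ball
$|z|_\infty\le2\eta$ into itself. By Brouwer's theorem it has a fixed point
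$z$. For $X=Rz$ we get $L(X)+Q(X)=\gamma$, which is \eqref{mom}. The first
inequality in \eqref{ball} gives \eqref{sizes}.
\end{proof}

\begin{remark}
The rotation $e^{ix_j}$ in the masses produces the term $-\frac2M\hat s(p)$ in
\eqref{diff}. Without it, positions and heat times would both act only on
$d_p-\overline{d_{M-p}}$, and $L$ would not be onto.
\end{remark}

\section{Bandlimited Neural Network Approximation}

We come to the central result. Half the Nyquist number of neurons is necessary
and asymptotically sufficient, even for complex valued functions.

\begin{theorem}\label{band}
There is an absolute constant $C$ with the following property. Let $\Omega>0$,
$0<\varepsilon\le\frac12$, $\nu=\Omega\ell/(2\pi)$ and
$\Lambda=\log((\nu+2)/\varepsilon)$. Then

i) every $F\in\mathcal B_\Omega$ satisfies $E_N(F)\le\varepsilon$ whenever
\begin{equation}\label{count}
N\ge\nu+C\left(\sqrt{\nu\Lambda}+\Lambda\right),
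\end{equation}

ii) $F(x)=\cos(\Omega(x-a))$ satisfies $E_N(F)=1$ whenever $1\le N\le\nu$.
\end{theorem}

\begin{proof}
Part ii) follows from Theorem \ref{alt} with $x_j=a+j\pi/\Omega$.

For i), put $\lambda=C_*\Lambda$, where the absolute constant $C_*\ge12$ is
fixed at the end. All implied constants below are absolute and independent of
$C_*$. Note that $\Lambda>1$. If $\nu\le\lambda$, Lemma \ref{poly} gives
$E_N(F)\le\varepsilon$ for $N\ge24\lambda$. So assume that $\nu>\lambda$.

\emph{Step 1: periodization.} After an affine change of variable,
$[a,b]=[-\varepsilon,\varepsilon]$ and $\Omega=\pi\nu/\varepsilon$. Put
$m=\lceil\Omega\rceil$, so that
\begin{equation}\label{m}
\frac{m\varepsilon}\pi\le\nu+1,\qquad m\le4e^\Lambda.
\end{equation}
Following Levitan (see \cite{Ac}), let
\[
T(x)=\sum_{l\in\Z}(F\phi)(x+2\pi l),\qquad
\phi(x)=\left(\frac{\sin(x/2)}{x/2}\right)^2.
\]
The function $F\phi$ is integrable and of type at most $\Omega+1$. By the
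Paley--Wiener theorem $T$ is a trigonometric polynomial of degree at most $m$.
From $\sum_l\phi(x+2\pi l)=1$ and $1-\phi(x)\le x^2/12$ we obtain
\begin{equation}\label{levitan}
\|T\|_\R\le1,\qquad\|T-F\|\le2\|1-\phi\|\le\frac\varepsilon2.
\end{equation}
In particular $T'(x)=\sum_{|k|\le m}\tau_ke^{ikx}$ with $|\tau_k|\le m$.

\emph{Step 2: a periodic sum of Gaussians.} Set
\[
\theta=\sqrt{\lambda/\nu},\qquad\beta=\sqrt{\lambda\nu},\qquad
t=\frac\beta{m^2},
\]
\[
M=\lceil(1+\theta)m\rceil+1,\qquad Y=576M^4me^\beta.
\]
Then $0<\theta<1$, $\theta\nu=\beta$, $\theta\beta=\lambda\le\beta$,
$m+2\le M\le3m$ and $Y=O(m^5e^\beta)$. Apply Lemma \ref{moment} with
$\gamma_k=\tau_ke^{tk^2}/Y$ for $|k|\le m$, and $\gamma_k=0$ for the other
$k\in\mathcal K$. The times $t_j=t+\sigma_j$ satisfy
\[
\frac t2\le t_*:=t-M^{-4}\le t_j\le2t.
\]
By \eqref{poisson} and \eqref{mom},
\begin{equation}\label{H}
2\pi Y\sum_{j=0}^{M-1}\sum_{l\in\Z}c_jG_{t_j}(x-y_j-2\pi l)
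=Ye^{-t}e^{ix}+T'(x)+Z(x),
\end{equation}
where $Z$ collects the frequencies outside $\mathcal K$. These satisfy
$|k|\ge M-1$. For $|k|=M-1+p$ with $p\ge0$,
\[
t_*k^2\ge t(M-1)^2-1+tmp\ge(1+\theta)^2\beta-1+\frac pm
\ge\beta+2\lambda-1+\frac pm.
\]
Since $\sum_j|c_j|\le2$, we conclude that
\begin{equation}\label{Z}
\|Z\|_\R\le4Ye^{1-\beta-2\lambda}\sum_{p\ge0}e^{-p/m}=O(m^6e^{-2\lambda}).
\end{equation}

\emph{Step 3: truncation.} Put $\delta=4\beta/m$. On the left of \eqref{H} keep
only the terms whose centres $y_j+2\pi l$ lie in
$[-\varepsilon-\delta,\varepsilon+\delta]$. By \eqref{sizes} the centres are
obtained by moving each point of $(2\pi/M)\Z$ by at most $M^{-3}$. Using
\eqref{m}, the number of terms kept is at most
\begin{equation}\label{kept}
\frac{M(\varepsilon+\delta)}\pi+2\le(1+\theta)(\nu+1)+1+4\beta+2
\le\nu+5\beta+5.
\end{equation}
Distinct centres are at least $1/M$ apart, and
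$G_{t_j}(x)\le me^{-x^2/(8t)}$. Moreover $\delta^2/(8t)=2\beta$ and
$\delta/(4tM)=m/M\ge\frac13$. Hence on $[-\varepsilon,\varepsilon]$ the
discarded terms contribute at most
\begin{equation}\label{discard}
8\pi Y\sum_{p\ge0}e^{-(\delta+p/M)^2/(8t)}
\le8\pi Ye^{-2\beta}\sum_{p\ge0}e^{-p/3}=O(m^5e^{-\lambda}).
\end{equation}
Now integrate the terms kept. By \eqref{heat}, \eqref{H}, \eqref{Z} and
\eqref{discard}, a suitable constant of integration gives a network $g$ with at
most $\nu+5\beta+5$ neurons and
\begin{equation}\label{g}
\left\|g-T+iYe^{-t}e^{ix}\right\|=O(m^6e^{-\lambda}).
\end{equation}

\emph{Step 4: removal of the auxiliary term.} Let $q=\lceil2\beta\rceil\ge24$.
For the function $e^{ix}\in\mathcal B_1$ the number \eqref{nu} equals
$\varepsilon/\pi<1$. Lemma \ref{poly} gives
\[
E_q\left(iYe^{-t}e^{ix}\right)\le Ye^{-2\beta}=O(m^5e^{-\lambda}).
\]
By \eqref{sub} and \eqref{g}, $E_N(T)=O(m^6e^{-\lambda})$ for
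$N\ge\nu+7\beta+6$. By \eqref{m},
\[
m^6e^{-\lambda}\le4^6e^{(6-C_*)\Lambda}\le4^6e^{7-C_*}\varepsilon.
\]
Fix $C_*$ so large that $E_N(T)\le\varepsilon/2$. Together with
\eqref{levitan} this proves i).
\end{proof}

By Remark \ref{common}, a network with one common weight needs at least
$\lfloor2\nu\rfloor$ neurons to approximate the cosine in ii) with error less
than one. So for large $\nu$ and fixed accuracy, unequal weights save about
half of the neurons. The applications use Theorem \ref{band} in the following
form.

\begin{corollary}\label{transfer}
Let $[a,b]=[0,\pi]$ and $s>0$. For all large $N$ there is an integer $n\le2N$,
with $n=2N(1-O(\varepsilon_N))$, such that
\begin{equation}\label{tr}
E_N(T+p)\le N^{-s}\|T\|_\R
\end{equation}
for every complex trigonometric polynomial $T$ of degree at most $n$ and every
complex algebraic polynomial $p$ of degree at most $\sqrt N$. The lower limit
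for $N$ and the implied constant depend only on $s$.
\end{corollary}

\begin{proof}
Take $n=2N-\lceil C'\sqrt{N\log N}\rceil$, $\Omega=n$ and
$\varepsilon=N^{-s}$. Then $\nu=n/2$ and $\Lambda=O(\log N)$. If $C'$ is large
in terms of $s$, condition \eqref{count} holds with $N-\lfloor\sqrt N\rfloor$
in place of $N$. By Lemma \ref{poly} and \eqref{sub}, the remaining neurons
take care of $p$.
\end{proof}

\section{Real Neural Network Approximations}

We begin with networks that are at least as steep as those of \cite{An}. For
$w,h>0$ put $t=1/(4w^2)$, and let $\Pi_h(x)=h(\lfloor x/h\rfloor+\frac12)$.
The Fourier series of the sawtooth function gives
\begin{equation}\label{rho}
\rho_{w,h}(x):=(G_t*\Pi_h)(x)-x
=\frac h\pi\sum_{k=1}^\infty\frac1ke^{-(\pi k/(wh))^2}\sin\frac{2\pi kx}h.
\end{equation}
The first sine coefficient is at most $\frac4\pi\|\rho_{w,h}\|_\R$, so
\begin{equation}\label{rholow}
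\|\rho_{w,h}\|_\R\ge\frac h4e^{-(\pi/(wh))^2}.
\end{equation}

\begin{theorem}\label{steep}
Let $f\in C^1([a,b])$ be real with $f'\ge\gamma>0$. Let $N\ge1$, $w>0$ and
$0<h\le\ell/(N+1)$. Then
\begin{equation}\label{st}
E_{N,w}(f)\ge\gamma\|\rho_{w,h}\|_\R-\frac2w\,\omega_1\left(f',\frac1w\right).
\end{equation}
\end{theorem}

\begin{proof}
Extend $f$ to $\R$ by its tangent lines at $a$ and $b$. This preserves
$f'\ge\gamma$ and the modulus of continuity of $f'$. Since $G_t$ is even and
$\omega_1(f',|y|)\le(1+w|y|)\omega_1(f',1/w)$,
\begin{equation}\label{smooth}
\|G_t*f-f\|\le\omega_1\left(f',\frac1w\right)\int_\R(|y|+wy^2)G_t(y)\,dy
\le\frac2w\,\omega_1\left(f',\frac1w\right).
\end{equation}
The function $\rho=\rho_{w,h}$ is odd and has period $h$. Choose $x_0$ with
$\rho(a-x_0)=\|\rho\|_\R$. Then $\rho(\cdot-x_0)$ takes the values
$\pm\|\rho\|_\R$ alternately at $2N+3$ points of $[a,b]$. Put
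$U=G_t*f+\gamma\rho(\cdot-x_0)$. By \eqref{rho}, $U'=G_t*\mu$, where
\[
\mu=(f'-\gamma)\,dx+\gamma h\sum_{j\in\Z}\delta_{x_0+jh}\ge0
\]
and $\delta_y$ is the unit mass at $y$.

Suppose that a real network $g$ with all $|a_j|\ge w$ has error less than the
right side of \eqref{st}. By \eqref{smooth}, $U-g$ alternates in sign at those
$2N+3$ points, so $S(U'-g')\ge2N+1$. But the heat times in $g'$ are at most
$t$, and Lemma \ref{signs} gives $S(U'-g')\le2N$.
\end{proof}

\begin{corollary}\label{oper}
i) Let $e_1(x)=x$. If $1\le N\le n\ell-1$, then
\[
E_{N,n}(e_1)\ge\|B_ne_1-e_1\|=\frac{\|\rho_{1,1}\|_\R}n.
\]

ii) Let $f\in C^1([a,b],\mathbb C)$ be nonconstant and let $N_n=O(n)$. Then
\[
\liminf_{n\to\infty}nE_{N_n,n}(f)>0.
\]
Likewise $\liminf n\|L_nf-f\|>0$ for $L_n=A_n,B_n,C_n,D_n$. For the last three
operators, $f$ is extended to a bounded continuous function on $\R$.
\end{corollary}

\begin{proof}
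We have $\chi=G_{1/4}*\frac12\mathbf 1_{[-1,1]}$, and
$\sum_k\frac k2\mathbf 1_{[k-1,k+1]}=\Pi_1$ almost everywhere. Hence
\[
B_n(e_1,x)-x=\frac1n\rho_{1,1}(nx)=\rho_{n,1/n}(x).
\]
So i) is \eqref{st} with $\gamma=1$, $w=n$ and $h=1/n$.

For ii), choose $|\zeta|=1$ and a closed interval $J\subset(a,b)$ on which
$\re(\zeta f')\ge\gamma>0$. Apply Theorem \ref{steep} to $\re(\zeta f)$ on $J$,
with $w=n$ and $h=c/n$ for a small fixed $c>0$. By \eqref{rholow} the lower
bound is at least $c'/n-o(1/n)$ with $c'>0$. Finally, $\chi$ has Gaussian decay
and $\sum_k\chi(nx-k)=1$. So on $J$ each $L_nf$ differs by $o(1/n)$ from a
linear combination of the $\chi(nx-k)$ with $na\le k\le nb$. This combination
is a network with $O(n)$ neurons of weight $n$.
\end{proof}

In particular, the conditional uniform rate $n^{-3\beta/2}$ of
\cite[Remark 34]{An} cannot occur with $\beta>2/3$ for a nonconstant $C^1$
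function. From now on the weights are free.

\begin{definition}\label{kappa}
A \emph{concave modulus} is a continuous, nondecreasing, concave function
$\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. For an integer $r\ge0$,
$W^rH^\varphi$ is the set of real $f\in C^r([a,b])$ with
$\omega_1(f^{(r)},\cdot)\le\varphi$. For $h>0$ and $0\le x\le h/2$ put
\[
\psi_0(x)=\frac12\varphi(2x),\qquad
\psi_{j+1}(x)=\int_{h/2-x}^{h/2}\psi_j(y)\,dy,
\]
and let $\kappa_r(\varphi,h)=\psi_r(h/2)$.
\end{definition}

For example, $\kappa_0(\varphi,h)=\frac12\varphi(h)$ and
$\kappa_1(\varphi,h)=\frac14\int_0^h\varphi$. The quantity $\kappa_r$ is linear
and monotone in $\varphi$, and
$\kappa_r(\varphi,\lambda h)=\lambda^r\kappa_r(\varphi(\lambda\,\cdot),h)$.
Since $\varphi(x)/x$ is nonincreasing, for $\lambda\ge1$ and $0<h\le\pi$ we get
\begin{equation}\label{reg}
\kappa_r(\varphi,\lambda h)\le\lambda^{r+1}\kappa_r(\varphi,h),\qquad
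\kappa_r(\varphi,h)\ge c(r)\varphi(\pi)h^{r+1},
\end{equation}
with $c(r)>0$. We shall use Korneichuk's theorem.

\begin{theorem}[{\cite[Chapter 7]{Ko}}]\label{korn}
Let $\varphi$ be a concave modulus, $r\ge0$ and $n\ge1$. Let $u\in C^r(\R)$ be
real and $2\pi$-periodic with $\omega_1(u^{(r)},\cdot)\le\varphi$. Then its
best uniform approximation $T$ by real trigonometric polynomials of degree less
than $n$ satisfies $\|u-T\|_\R\le\kappa_r(\varphi,\pi/n)$.
\end{theorem}

Its counterpart for networks reads as follows.

\begin{theorem}\label{real}
For each integer $r\ge0$ there are $C(r)$ and $N(r)$ such that, for every
concave modulus $\varphi$ and all $N\ge N(r)$,
\begin{equation}\label{re}
\kappa_r\left(\varphi,\frac\ell{2N}\right)\le\sup_{f\in W^rH^\varphi}E_N(f)
\le(1+C(r)\varepsilon_N)\,\kappa_r\left(\varphi,\frac\ell{2N}\right).
\end{equation}
The lower bound holds for all $N\ge1$.
\end{theorem}

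\begin{proof}
By scaling we may take $[a,b]=[0,\pi]$. Put $h=\pi/(2N)$ and
$\kappa=\kappa_r(\varphi,h)$.

Extend each $\psi_j$ to an odd function on $\R$ with $\psi_j(h-x)=\psi_j(x)$.
These are Korneichuk's extremal functions. They satisfy
$\psi_j(x+h)=-\psi_j(x)$ and $\psi_{j+1}'(x)=\psi_j(x+h/2)$, and concavity
gives $\omega_1(\psi_0,\cdot)\le\varphi$. Hence
\begin{equation}\label{extremal}
f_\varphi:=\psi_r(\cdot+h/2)\in W^rH^\varphi,\qquad
f_\varphi(jh)=(-1)^j\kappa,\quad0\le j\le2N.
\end{equation}
The lower bound follows from Theorem \ref{alt}.

Now let $f\in W^rH^\varphi$. The even $2\pi$-periodic extension $v$ of
$f^{(r)}$ satisfies $\omega_1(v,\cdot)\le\varphi$. Let $\bar v$ be its mean
value, and let $u$ be the periodic function of mean zero with
$u^{(r)}=v-\bar v$. Then $\|u\|_\R\le\pi^r\varphi(\pi)$, and on $[0,\pi]$ the
difference $p=f-u$ is a polynomial of degree at most $r$. Take $n$ from
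Corollary \ref{transfer} with $s=r+2$, and $T$ from Theorem \ref{korn}. Then
$\|T\|_\R\le2\|u\|_\R$. Since $\pi/n=(2N/n)h$, the inequalities \eqref{reg}
give
\begin{equation}\label{decomp}
\|f-p-T\|\le(1+O(\varepsilon_N))\kappa,\qquad
N^{-r-2}\|T\|_\R=O\left(\frac\kappa N\right),
\end{equation}
with constants depending only on $r$. Now \eqref{tr} gives the upper bound.
\end{proof}

This yields a Jackson inequality with the asymptotically best constant.

\begin{corollary}\label{jackson}
There is an absolute constant $C$ such that, for all $N\ge N(0)$ and all real
$f\in C([a,b])$,
\begin{equation}\label{ja}
E_N(f)\le(1+C\varepsilon_N)\,\omega_1\left(f,\frac\ell{2N+1}\right).
\end{equation}
For no $N$ can $1+C\varepsilon_N$ be replaced by a number less than $1$.
\end{corollary}

\begin{proof}
Put $h=\ell/(2N)$ and $\delta=\ell/(2N+1)$. Let $\varphi$ be the least concave
majorant of $\omega_1(f,\cdot)$. For each $y>0$ the affine function
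$x\mapsto(1+x/y)\omega_1(f,y)$ is a majorant. So $\varphi$ is a concave
modulus, and
\begin{equation}\label{major}
\kappa_0(\varphi,h)=\frac12\varphi(h)
\le\left(1+\frac1{4N}\right)\omega_1(f,\delta).
\end{equation}
Thus \eqref{ja} follows from \eqref{re}. For the last claim take
$0<2\eta<h-\delta$ and, as in the trigonometric case \cite{Ko},
\[
f(x)=\sum_{j=0}^{2N}(-1)^j\max\left\{0,1-\frac{|x-a-jh|}\eta\right\}.
\]
Then $\omega_1(f,\delta)\le1$, while $E_N(f)\ge1$ by Theorem \ref{alt}.
\end{proof}

\section{Fractional Neural Network Approximation}

\begin{definition}
Let $\alpha>0$ and $r=\lceil\alpha\rceil$. Write
\[
I^\alpha\phi(x)=\frac1{\Gamma(\alpha)}\int_a^x(x-y)^{\alpha-1}\phi(y)\,dy,
\qquad I^0\phi=\phi.
\]
If $f^{(r-1)}$ is absolutely continuous on $[a,b]$, the left Caputo derivative
of $f$ is $D_{*a}^\alpha f=I^{r-\alpha}f^{(r)}$. We denote by $W^\alpha_\R$,
respectively $W^\alpha_{\mathbb C}$, the set of such real, respectively
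complex, functions with $|D_{*a}^\alpha f|\le1$ almost everywhere.
\end{definition}

The fractional Taylor formula \cite[Chapter 3]{Di} states that
\begin{equation}\label{taylor}
f=p+I^\alpha D_{*a}^\alpha f,
\end{equation}
where $p$ is a polynomial of degree less than $r$. Put
\[
\Psi_\alpha(x)=\frac1\pi\sum_{k\ge1}\frac{\cos(kx-\alpha\pi/2)}{k^\alpha},
\qquad
\Theta_\alpha(x)=\frac4\pi\sum_{\substack{k\ge1\\k\text{ odd}}}
\frac{\sin(kx-\alpha\pi/2)}{k^{\alpha+1}},
\]
and
\begin{equation}\label{K}
K_\alpha=\|\Theta_\alpha\|_\R.
\end{equation}
For instance $K_1=\pi/2$ and $K_2=\pi^2/8$. The next result is due to Favard,
Akhiezer and Krein for integer $\alpha$, and to Dzyadyk in general.

\begin{theorem}[\cite{Ac,Dz1,Dz2}]\label{dz}
For $\alpha>0$ and $n\ge1$ there is a real trigonometric polynomial $P$ of
degree less than $n$ with
\[
\int_0^{2\pi}|\Psi_\alpha(x)-P(x)|\,dx=K_\alpha n^{-\alpha}.
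\]
\end{theorem}

By Hurwitz's formula \cite[Theorem 12.6]{Ap}, for $0<x<2\pi$,
\[
\Psi_\alpha(x)=\frac{(2\pi)^{\alpha-1}}{\Gamma(\alpha)}\,
\zeta\left(1-\alpha,\frac x{2\pi}\right),
\]
where $\zeta$ is the Hurwitz zeta function. Since
$\zeta(1-\alpha,y)=y^{\alpha-1}+\zeta(1-\alpha,1+y)$, it follows that
\begin{equation}\label{hurwitz}
\Psi_\alpha(x)=\frac{x_+^{\alpha-1}}{\Gamma(\alpha)}+R_\alpha(x),
\qquad0<|x|<2\pi,
\end{equation}
with $R_\alpha$ holomorphic in the half-plane $\re x>-2\pi$. Here
$x_+^{\alpha-1}=0$ for $x<0$.

We can now prove \eqref{main} for real functions.

\begin{theorem}\label{frac}
For each fixed $\alpha>0$, as $N\to\infty$,
\begin{equation}\label{fr}
\sup_{f\in W^\alpha_\R}E_N(f)
=K_\alpha\left(\frac\ell{2\pi N}\right)^\alpha(1+O(\varepsilon_N)).
\end{equation}
\end{theorem}

\begin{proof}
Both sides are proportional to $\ell^\alpha$, so we may choose the interval.
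Put $q=\lfloor\sqrt N\rfloor$. Implied constants depend only on $\alpha$.

\emph{Upper bound.} Take $[a,b]=[0,\pi]$ and put $\phi=D_{*0}^\alpha f$. By
\eqref{taylor} and \eqref{hurwitz},
\[
f(x)=p(x)+\int_0^\pi\Psi_\alpha(x-y)\phi(y)\,dy-V(x),
\]
where $V(x)=\int_0^\pi R_\alpha(x-y)\phi(y)\,dy$. The function $V$ is
holomorphic and $O(1)$ on the disc $|x-\pi/2|\le\pi$. So its Taylor polynomial
$V_q$ of degree $q$ at $\pi/2$ satisfies $\|V-V_q\|=O(2^{-q})$. Take $n$ from
Corollary \ref{transfer} with $s=\alpha+1$, and $P$ from Theorem \ref{dz}. Then
\[
T(x)=\int_0^\pi P(x-y)\phi(y)\,dy
\]
is a trigonometric polynomial of degree less than $n$. As $|\phi|\le1$,
\begin{equation}\label{fdecomp}
\|T\|_\R=O(1),\qquad\|f-(p-V_q)-T\|\le K_\alpha n^{-\alpha}+O(2^{-q}).
\end{equation}
By \eqref{tr}, $E_N(f)\le K_\alpha(2N)^{-\alpha}(1+O(\varepsilon_N))$.

\emph{Lower bound.} Take $[a,b]=[0,(2N+q+1)\pi]$. It suffices to find
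$f\in W^\alpha_\R$ with $E_N(f)\ge K_\alpha-O(1/q)$. Let $v(x)=\sgn\sin x$ and
$v_0=v\mathbf 1_{(0,\infty)}$. With $\Delta u(x)=\frac12(u(x)-u(x-\pi))$, put
\[
\phi=\Delta^{r+1}v_0,\qquad
H=\Delta^{r+1}\left(\frac{x_+^{\alpha-1}}{\Gamma(\alpha)}\right),\qquad
f=I^\alpha\phi=H*v_0.
\]
Here $\phi$ is a step function that vanishes for $x<0$, and $|\phi|\le1$. On
$[a,b]$ the function $f$ is a finite linear combination of the functions
$(x-j\pi)_+^\alpha$, $j\ge0$. Hence $f^{(r-1)}$ is absolutely continuous and
$D_{*0}^\alpha f=\phi$ almost everywhere. Thus $f\in W^\alpha_\R$.

The function $H$ vanishes for $x<0$ and is locally integrable. At infinity it
is $O(x^{\alpha-r-2})=O(x^{-2})$, so $H\in L_1(\R)$. For $\re z>0$,
\[
\int_0^\infty H(x)e^{-zx}\,dx
=\left(\frac{1-e^{-\pi z}}2\right)^{r+1}z^{-\alpha}.
\]
Letting $z\to ik$, we see that the Fourier transform of $H$ equals
$(ik)^{-\alpha}$ at every odd integer $k$. The continuous periodic functions
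$H*v$ and $\Theta_\alpha$ therefore have the same Fourier coefficients, and so
they coincide. Consequently
\[
|f(x)-\Theta_\alpha(x)|\le\int_x^\infty|H(y)|\,dy=O(1/q),\qquad x\ge q\pi.
\]
Since $\Theta_\alpha(x+\pi)=-\Theta_\alpha(x)$, the function $\Theta_\alpha$
takes the values $\pm K_\alpha$ alternately at $2N+1$ points of $[q\pi,b]$.
Theorem \ref{alt} gives $E_N(f)\ge K_\alpha-O(1/q)$.
\end{proof}

\begin{remark}
By the reflection $x\mapsto a+b-x$, formula \eqref{fr} also holds for the right
Caputo derivative. For networks with one common weight, Remark \ref{common}
lets us run the lower bound on $[0,(N+q+2)\pi]$. Their worst error is thus at
least $2^\alpha-o(1)$ times \eqref{fr}, however that weight is chosen.
\end{remark}

\section{Complex Neural Network Approximations}

Let $f=f_1+if_2$ with $f_1,f_2$ real. In \cite{An} the two parts are treated
separately. This costs no neurons there, because the hidden layer is fixed. The
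hidden layers that attain \eqref{re} and \eqref{fr} are adapted to the
function, so a separate treatment would double the number of neurons. Theorem
\ref{band} avoids this loss.

\begin{theorem}\label{cmod}
Let $r\ge0$ be an integer, and let $\varphi_1,\varphi_2$ be concave moduli. Put
$h=\ell/(2N)$ and
$\kappa=\left(\kappa_r(\varphi_1,h)^2+\kappa_r(\varphi_2,h)^2\right)^{1/2}$.
Then

i) for $N\ge N(r)$, with constants $N(r)$, $C(r)$ depending only on $r$,
\begin{equation}\label{cm}
\kappa\le\sup_{f_1\in W^rH^{\varphi_1},\ f_2\in W^rH^{\varphi_2}}E_N(f_1+if_2)
\le(1+C(r)\varepsilon_N)\kappa,
\end{equation}

ii) for $N\ge N(0)$, $\delta=\ell/(2N+1)$ and every
$f=f_1+if_2\in C([a,b],\mathbb C)$,
\begin{equation}\label{cj}
E_N(f)\le(1+C\varepsilon_N)
\left(\omega_1(f_1,\delta)^2+\omega_1(f_2,\delta)^2\right)^{1/2}.
\end{equation}
Here $C$ is absolute, and $1+C\varepsilon_N$ cannot be replaced by a number
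less than $1$.
\end{theorem}

\begin{proof}
Take $[a,b]=[0,\pi]$. By \eqref{extremal}, the function
$f_{\varphi_1}+if_{\varphi_2}$ takes the values $(-1)^jz$ at the points $jh$,
$0\le j\le2N$, where $|z|=\kappa$. If $\kappa>0$, Theorem \ref{alt} with
$\zeta=\bar z/|z|$ gives the lower bound in \eqref{cm}. If $\kappa=0$ that
bound is trivial.

For the upper bound, let $p_1,T_1$ and $p_2,T_2$ be given by \eqref{decomp} for
$f_1$ and $f_2$. Put $p=p_1+ip_2$ and $T=T_1+iT_2$. Then \eqref{decomp} holds
for $f=f_1+if_2$ with the present $\kappa$. Apply \eqref{tr} once, to the
complex function $T+p$.

Part ii) follows from i) with $r=0$ and from \eqref{major}. Its sharpness is
contained in Corollary \ref{jackson}.
\end{proof}

The last theorem completes the proof of \eqref{main}.

\begin{theorem}\label{cfrac}
For each fixed $\alpha>0$, as $N\to\infty$,
\begin{equation}\label{cf}
\sup_{f\in W^\alpha_{\mathbb C}}E_N(f)
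=K_\alpha\left(\frac\ell{2\pi N}\right)^\alpha(1+O(\varepsilon_N)).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{frac}, since
$W^\alpha_\R\subset W^\alpha_{\mathbb C}$. The derivation of \eqref{fdecomp}
uses only $|\phi|\le1$, so it is valid for complex $\phi$. Corollary
\ref{transfer} applies to the resulting complex polynomials and gives the upper
bound.
\end{proof}

Thus two arbitrary real functions of the above classes can share one hidden
layer, with no asymptotic loss in the worst case error. We do not know the
corresponding constants for three or more functions.

\end{document}
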